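\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\renewenvironment{proof}{\par\noindent{\itshape Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\EL}{\mathbf{EL}}
\newcommand{\op}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Cls}{\mathrm{Class}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\All}{\mathrm{All}}
\newcommand{\Even}{\mathrm{Even}}
\newcommand{\Odd}{\mathrm{Odd}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{A Trichotomy for Epistemic Logics with Two-World Dependency Operators}
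\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Epistemic Logics with Two-World Dependency Operators}
\institute{}
\maketitle

\begin{abstract}
Functional dependency, and partial dependency with named control variables, are tested locally in the same way: we compare the current world with another world and record which variables keep their values. We classify all operators of this form. For each finite set of them, over an unbounded supply of variables, satisfiability in the resulting epistemic logic is PSPACE-complete, EXPTIME-complete or undecidable. A closure test on the truth tables tells which. We also find the exact boundary of decidability when dependence modalities are added. It follows that the logic of functional dependence of Baltag and van Benthem is maximal for these operators: each of them either is a conjunction of functional dependencies or makes that logic undecidable.
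\end{abstract}

\section{Introduction}

Work on knowing a value \cite{WangFan} has led to several logics of knowing how variables depend on each other. Ding \cite{Ding} studies knowledge of functional dependency. Baltag and van Benthem \cite{BvB} evaluate functional dependency at a single world, and obtain the decidable logic LFD. X.~Wang \cite{Wang} argues that experiments rarely reveal a function. What they reveal is that two variables change together while others are controlled. He calls this \textit{partial} dependency, and asks about decidability and about combining it with knowing value and knowing dependency.

Our starting point is Wang's Evidence Lemma. It says that partial dependency holds at a world exactly when some other world differs from it on a set of variables of a suitable shape. The failure of functional dependency has the same form, and so does the failure of constancy. Every Boolean condition on the set of changed variables therefore gives a notion of dependency. We ask which of these notions, alone or in combination, have a decidable logic.

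We answer this for every finite family of such operators (Theorem \ref{main}). There are three reasons for decidability: the operators are all functional dependencies, or they are all systems of homogeneous parity conditions, or they all satisfy a lattice condition. Every other family is undecidable. This includes partial dependency between two variables with one named control variable, taken on its own. We also determine the complexity of every decidable family. The two non-functional reasons both disappear once general functional dependency is present, and this gives the maximality of LFD (Theorem \ref{maxim}).

The closest earlier work is by Gr\"adel and P\"utzst\"uck \cite{GP}. They study local versions of a finite list of standard atoms, and prove that LFD with equality or inclusion is undecidable. Their proof copies values from one variable to another, whereas our operators never compare values of different variables. Toman and Weddell \cite{TW} prove undecidability for description logics in which dependencies between feature paths, relative to a concept, may be negated. Our language has neither paths nor relativized atoms. Read globally, our atoms are the positive Boolean dependencies of database theory \cite{SDPF,BB}. The form of our theorem follows Schaefer \cite{Schaefer}. Earlier classifications of this kind in modal logic vary the propositional connectives \cite{MV,BCGM}, while we keep all connectives and vary the meaning of dependency.

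Section \ref{preli} gives the definitions and Section \ref{examp} some examples. The classification is stated in Section \ref{class}. Its upper bounds are proved in Section \ref{decid} and its lower bounds in Section \ref{hardn}. Section \ref{maxse} treats LFD and set-valued arguments, and Section \ref{concl} concludes.

\section{Preliminaries}\label{preli}

\begin{definition}[Operator]
An operator is a relation $R\subseteq\{0,1\}^k$, $k\geqslant1$, that contains $\mathbf 1=(1,\dots,1)$. Throughout, $\Gamma$ is a fixed finite set of operators.
\end{definition}

The digit $1$ will mean that a variable keeps its value. A world agrees with itself, so a relation without $\mathbf 1$ would only give false atoms.

\begin{definition}[Languages $\EL(\Gamma)$ and $\EL^+(\Gamma)$]
Let $\BP$ and $\BV$ be countably infinite sets of propositions and variables. The formulae of $\EL(\Gamma)$ are
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\K\phi\mid\A\phi\mid R(x_1,\dots,x_k),
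\]
where $p\in\BP$, $R\in\Gamma$, and $x_1,\dots,x_k\in\BV$ need not be distinct. We call $R(\bar x)$ an atom, and write $\Diamond$ for $\neg\A\neg$. The language $\EL^+(\Gamma)$ also has a dependence modality $[X]\phi$ for every finite $X\subseteq\BV$.
\end{definition}

\begin{definition}[Model]
A model $\M=\op{S,T,U,\sim,\approx}$ has a nonempty set $S$ of worlds, maps $T:S\times\BP\to\{0,1\}$ and $U:S\times\BV\to\mathbb N$, and equivalence relations $\sim$ and $\approx$ on $S$. A team is an $\approx$-class, together with its truth values and values of variables.
\end{definition}

As in \cite{Wang}, $\sim$ is epistemic indistinguishability and $\approx$ relates worlds that obey the same laws. We freely use other countable sets of values in place of $\mathbb N$.

\begin{definition}[Semantics]
A pattern is a set $a$ of variables. It satisfies $R(x_1,\dots,x_k)$ if $R$ contains the tuple whose $i$th digit is $1$ exactly when $x_i\in a$. Put
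\[
\pi(s,t)=\{x\mid U(s,x)=U(t,x)\},\qquad [s]_X=\{t\approx s\mid X\subseteq\pi(s,t)\}.
\]
Propositions and Boolean connectives are read as usual, and:
\[
\begin{array}{|lll|}
\hline
\M,s\vDash\K\phi&\iff&\M,t\vDash\phi\text{ for all }t\sim s\\
\M,s\vDash\A\phi&\iff&\M,t\vDash\phi\text{ for all }t\approx s\\
\M,s\vDash[X]\phi&\iff&\M,t\vDash\phi\text{ for all }t\in[s]_X\\
\M,s\vDash R(\bar x)&\iff&\pi(s,t)\text{ satisfies }R(\bar x)\text{ for all }t\approx s\\
\hline
\end{array}
\]
\end{definition}

\paragraph{\textbf{Notation}} We name an operator, or one of its atoms, by a propositional formula in angle brackets. So $\op{x}$ says that $x$ is constant on the team, and $\op{x\land y\to z}$ says that the current values of $x$ and $y$ determine $z$. We write $[s]_x$ for $[s]_{\{x\}}$ and call it an $x$-class. We identify $\A$ with $[\emptyset]$. Operations and the order on tuples are coordinatewise.

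\begin{remark}[Connection to Partial Dependency]
The formula $\neg R(\bar x)$ says that some world provides evidence of a shape outside $R$. If there are exactly three variables $x,y,z$, then Wang's $\D_l(x,y)$ is $\neg\op{z\to x\lor y}$, and his global $\D_g(x,y)$ is $\Diamond\neg\op{z\to x\lor y}$. In general his operator implicitly controls every variable that it does not mention. Here the controls are named, and unmentioned variables may vary. Our theorems concern this reading, and make no claim about his language \textbf{EDL} itself.
\end{remark}

\begin{definition}[Section]
Let $R$ be an operator and let $z\in R$, $z\neq\mathbf 1$. The section of $R$ at $z$ is obtained from $\{a\in R\mid a\geqslant z\}$ by deleting the coordinates where $z$ is $1$. We say that $\Gamma$:
\begin{itemize}
\item is functional, if each of its members is closed under $\land$;
\item is linear, if each of its members is closed under addition $\oplus$ modulo $2$;
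\item has lattice sections, if all sections of its members are closed under $\land$ and $\lor$;
\item has Boolean sections, if all these sections are closed under $\land$, $\lor$ and $\neg$.
\end{itemize}
\end{definition}

Every section contains $\mathbf 0$ and $\mathbf 1$. An operator containing $\mathbf 0$ is its own section at $\mathbf 0$.

\section{Examples}\label{examp}

The complexity statements in this section are instances of Theorem \ref{main} below.

\subsection{A Controlled Experiment}

The formula $\K\neg\op{z\to x\lor y}$ says that the agent knows that $x$ and $y$ can change together while $z$ is held at its current value. In the order $z,x,y$, this operator omits only the tuple $100$. It is its own section at $\mathbf 0$, and $110\land101=110\oplus010=100$. So it meets none of the four conditions, and its logic is undecidable.

\subsection{Combining Operators}

Without the control variable we get $\op{x\lor y}$. This operator has Boolean sections, and its logic is PSPACE-complete. The functional operators $\op{x\to y}$ and $\op{x\land y\to z}$ also give PSPACE-complete logics. However, $\op{x\lor y}$ together with $\op{x\to y}$ is EXPTIME-complete, and $\op{x\lor y}$ together with $\op{x\land y\to z}$ is undecidable.

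\subsection{Counting Changes}

Let $\Even$ consist of the quadruples with an even number of $1$s, and $\Odd$ of the triples with an odd number. The set $\{\Even\}$ is linear and $\{\Odd\}$ has Boolean sections, so both logics are PSPACE-complete. The set $\{\Even,\op{x}\}$ is undecidable.

As Boolean relations, $\{\Odd\}$ and $\{\Even,\op{x}\}$ define each other by conjunction and existential quantification. For instance, $\Even(w,x,y,z)$ is equivalent to $\exists u(\Odd(w,x,u)\land\Odd(y,z,u))$. So our classification, unlike Schaefer's, is not invariant under such definitions. This is why it is stated in terms of sections.

\section{Classification}\label{class}

\begin{theorem}[Trichotomy Theorem]\label{main}
Let $\Gamma$ be a finite set of operators.
\begin{enumerate}
\item If $\Gamma$ is functional, is linear, or has Boolean sections, then satisfiability for $\EL(\Gamma)$ is PSPACE-complete. For formulae without $\K$ it is NP-complete.
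\item If $\Gamma$ has lattice sections and is not in case 1, then satisfiability is EXPTIME-complete, with or without $\K$.
\item Otherwise satisfiability is $\Pi^0_1$-complete and finite satisfiability is undecidable, with or without $\K$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Dichotomy Theorem]\label{modal}
Let $\Gamma$ be a finite set of operators. Satisfiability for $\EL^+(\Gamma)$ is decidable iff $\Gamma$ is functional or has lattice sections.
\end{theorem}

\begin{proof}
We derive both theorems from the lemmas of the next two sections. The algorithms are in Lemmas \ref{elimi} and \ref{space}. In case 1, hardness is inherited from propositional logic and from the logic of two S5 modalities, which is PSPACE-complete \cite{HM}. The other lower bounds are in Lemmas \ref{simul} and \ref{tilin}.

It remains to see that satisfiability is always in $\Pi^0_1$. The semantics translates into first-order logic, with equivalence relations for $\sim$, for $\approx$, and for agreement on each variable. A satisfiable translation has a countable model, in which the equivalence classes can serve as values.
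\end{proof}

\section{Decidability}\label{decid}

Fix a formula $\phi$ of length $n$, with set of variables $V$. In this section, atoms are atoms of $\phi$ and patterns are restricted to $V$. Let $r\geqslant1$ bound the arities in $\Gamma$, and put $\nu=(r+1)!\,r^{r+1}n^2$.

We use the conditions on $\Gamma$ in the following form. Suppose that the patterns $z,a,b$ satisfy an atom and $z\subseteq a\cap b$. If $\Gamma$ has lattice sections, then $a\cap b$ and $a\cup b$ satisfy it. If $\Gamma$ has Boolean sections, then so does $z\cup(V\setminus a)$.

\begin{definition}[Trace]
An entry is a pair of a variable and a value. The entries of a world $s$ are the pairs $(x,U(s,x))$. Let $C$ be a set of at most $\nu$ entries, numbered from $1$. The trace $\tr(s):V\to\{1,\dots,\nu,*\}$ sends $x$ to the number of $(x,U(s,x))$ if this entry is in $C$, and to $*$ otherwise. We put
\[
\kappa(s)=\{x\mid\tr(s)(x)\neq*\},\qquad\pi(\sigma,\rho)=\{x\mid\sigma(x)=\rho(x)\neq*\},
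\]
where $\sigma,\rho$ are traces or restrictions of traces. Thus $\pi(\tr(s),\tr(t))=\pi(s,t)\cap\kappa(s)$.
\end{definition}

Call a pattern $b$ \textit{$s$-closed} if $x\in b$ and $[s]_x\subseteq[s]_y$ imply $y\in b$. The patterns $\pi(s,t)$ with $t\approx s$ are $s$-closed. Unions and intersections of $s$-closed patterns are $s$-closed.

To simplify a model we shall destroy agreements between worlds. The next lemma says that polynomially many values account for all the agreements that have to be kept.

\begin{lemma}[Kernel Lemma]\label{kerne}
Suppose that $\Gamma$ has lattice sections. Every team has a set $C$ of at most $\nu$ entries such that, for all its worlds $s$ and $t$:
\begin{enumerate}
\item $\kappa(s)$ is $s$-closed;
\item every $s$-closed $b$ with $\pi(s,t)\cap\kappa(s)\subseteq b\subseteq\pi(s,t)$ satisfies all atoms true at $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
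Fix an atom $\alpha$ with set of variables $Y$, and write $s|Y$ for the set of entries of $s$ on $Y$. Call a set $k$ of at most $r$ entries a \textit{core} of $\alpha$ if, for every set $e$ of at most $r$ entries, the team has a world $s'\vDash\alpha$ with $(s'|Y)\cap e=k\cap e$. If $s\vDash\alpha$, then $s|Y$ is a core.

Suppose that $r+1$ distinct cores form a sunflower, that is, any two of them intersect in the same set $k$. A set $e$ of size at most $r$ misses one of the disjoint parts outside $k$, so $k$ is a core. Hence the inclusion-minimal cores contain no such sunflower. By the Erd\H{o}s--Rado lemma \cite{ER}, a family of $j$-element sets with no sunflower of $r+1$ members has at most $j!\,r^j$ members. So the minimal cores of $\alpha$ use at most $(r+1)!\,r^{r+1}$ entries.

Let $C_0$ be the union of the minimal cores of all atoms. Let $C$ consist of the entries $(y,w)$ such that, for some $(x,v)\in C_0$, all worlds of the team with entry $(x,v)$ have entry $(y,w)$. Here we discard entries of $C_0$ that occur in no world. Then $|C|\leqslant n|C_0|\leqslant\nu$. The relation between entries just used is transitive, which gives item 1.

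For item 2, let $s\vDash\alpha$. Choose a minimal core inside $s|Y$, and let $Z\subseteq\kappa(s)$ be its set of variables. For any $u\approx s$, the choice $e=u|Y$ gives $s'\vDash\alpha$ with $\pi(s',u)\cap Y=\pi(s,u)\cap Z$. Therefore $\pi(s,u)\cap Z$ satisfies $\alpha$. Taking $u=s$ shows that $Z$ satisfies $\alpha$. The section at $\pi(s,u)\cap Z$ now shows that $\pi(s,u)\cup Z$ satisfies $\alpha$. Since $b$ is $s$-closed,
\[
b\cup Z=Z\cup\bigcup_{x\in b}\ \bigcap_{u\in[s]_x}(\pi(s,u)\cup Z).
\]
Only finitely many distinct patterns occur here, so $b\cup Z$ satisfies $\alpha$ by the section at $Z$. Finally, $b=(b\cup Z)\cap\pi(s,t)$ satisfies $\alpha$ by the section at $\pi(s,t)\cap Z$.
\end{proof}

The next proof adapts the type models and unravelling used for LFD \cite{BvB,BCK}. The values in $C$ are kept fixed during the unravelling.

\begin{lemma}[Elimination Lemma]\label{elimi}
If $\Gamma$ is functional or has lattice sections, then satisfiability is decidable for $\EL^+(\Gamma)$, and is in EXPTIME for $\EL(\Gamma)$.
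\end{lemma}

\begin{proof}
A \textit{label} is a set $h$ of subformulae of $\phi$ that respects $\top$, $\neg$ and $\land$, and contains $\psi$ whenever it contains $\K\psi$. A \textit{test} is a subformula $\beta$ that is an atom or has the form $[Y]\psi$. Its scope $Y_\beta$ is the set of variables of the atom, or $Y$, respectively. Put $e_\beta(h)=1$ if $\beta=[Y]\psi$ and $\psi\in h$, and $e_\beta(h)=0$ otherwise. A pair $(b,e)$ of a pattern and a digit \textit{passes} an atom if $b$ satisfies it. It passes $[Y]\psi$ if $Y\not\subseteq b$ or $e=1$. In both cases only the part of $b$ inside $Y_\beta$ matters.

A \textit{profile} $q=(h,\sigma,\cl,F)$ has a label $h$ and a map $\sigma:V\to\{1,\dots,\nu,*\}$. For each test $\beta$ and each $X\subseteq Y_\beta$, it has a set $\cl(X,\beta)\subseteq Y_\beta$ and a set $F(X,\beta)$ of pairs $(\rho,e)$, where $\rho:Y_\beta\to\{1,\dots,\nu,*\}$ and $e\in\{0,1\}$. We require:
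\begin{description}
\item[(P1)] $(\sigma|Y_\beta,e_\beta(h))\in F(X,\beta)$.
\item[(P2)] If $\beta\in h$, $\cl(X,\beta)\subseteq X$ and $(\rho,e)\in F(X,\beta)$, then $(X\cup\pi(\sigma,\rho),e)$ passes $\beta$.
\end{description}
For a pattern $a$, profiles $q,q'$ are \textit{$a$-linked} if $\sigma$ and $\sigma'$ coincide on $a$ and, for all $\beta$ and all $X\subseteq a\cap Y_\beta$,
\[
F(X,\beta)=F'(X,\beta),\qquad\cl(X,\beta)=\cl'(X,\beta)\subseteq a.
\]
Every profile is $V$-linked to itself. An $a$-link followed by an $a'$-link gives an $(a\cap a')$-link. A set $Q$ of profiles is \textit{supported} if every $q\in Q$ has the following witnesses:
\begin{itemize}
\item for each test $\beta\notin h$, a pattern $a$ and an $a$-linked $q'\in Q$ such that $(a\cup\pi(\sigma,\sigma'),e_\beta(h'))$ does not pass $\beta$;
\item for each subformula $\K\psi\notin h$, some $q'\in Q$ with the same $\K$-formulae and $\psi\notin h'$.
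\end{itemize}
We claim that $\phi$ is satisfiable iff it belongs to a label in some supported set.

Suppose first that $\phi$ has a model. In each team take $C=\emptyset$ if $\Gamma$ is functional, and take $C$ from Lemma \ref{kerne} otherwise. Give a world $s$ the label $h_s$ of its true subformulae, the map $\sigma=\tr(s)$, and
\[
\cl(X,\beta)=\overline X\cap Y_\beta,\qquad F(X,\beta)=\{(\tr(t)|Y_\beta,e_\beta(h_t))\mid t\in[s]_X\}.
\]
Here $\overline X=\bigcap_{u\in[s]_X}\pi(s,u)$ is the set of variables constant on $[s]_X$. Condition (P1) is clear. For (P2), let $(\rho,e)$ come from $t\in[s]_X$, and put $b=\overline X\cup(\pi(s,t)\cap\kappa(s))$. Then $b\subseteq\pi(s,t)$ and $b\cap Y_\beta=X\cup\pi(\sigma,\rho)$. If $\beta=[Y]\psi$ and $Y\subseteq b$, then $t\in[s]_Y$, so $e=1$. If $\beta$ is an atom, then $b$ satisfies it: in the functional case $b$ is an intersection of patterns $\pi(s,u)$, and in the other case Lemma \ref{kerne} applies. The profiles of worlds $s\approx t$ are $\pi(s,t)$-linked, since $[s]_X=[t]_X$ for $X\subseteq\pi(s,t)$. So the profiles of all worlds form a supported set.

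Conversely, take a profile containing $\phi$ in a supported set. Grow a tree from it by giving each node one child for each required witness. An edge for a test is marked with its pattern $a$, and the other edges are marked with $\K$. Let $\approx$ be generated by the edges of the first kind, and $\sim$ by those of the second. Read propositions from the labels. The value of $x$ at a node $u$ is $\sigma_u(x)$ if this is not $*$. Otherwise it is a fresh value, attached to the connected component of $u$ under the edges whose pattern contains $x$.

Let $u\approx w$, and let $a$ be the intersection of the patterns on the path between them, with $a=V$ if $u=w$. Their profiles are $a$-linked, and
\[
\pi(u,w)=a\cup\pi(\sigma_u,\sigma_w).
\]
Let $\beta\in h_u$ be a test and put $X=a\cap Y_\beta$. The link gives $\cl_u(X,\beta)\subseteq X$. Together with (P1) at $w$, it gives $(\sigma_w|Y_\beta,e_\beta(h_w))\in F_u(X,\beta)$. By (P2), $(\pi(u,w),e_\beta(h_w))$ passes $\beta$. If instead $\beta\notin h_u$, this fails for some child $w$. Finally, $\sim$-equivalent nodes have the same $\K$-formulae, and absent $\K$-formulae have witnesses. By induction, a subformula is true at a node iff it is in its label. This proves the claim.

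There are finitely many profiles. We compute the greatest supported set by repeatedly deleting profiles that lack a witness. For $\EL(\Gamma)$ all scopes have size at most $r$, so profiles have polynomial size and this takes exponential time.
\end{proof}

In case 1 of Theorem \ref{main}, the witnesses for false atoms can be organized without a tree. The \textit{type} of a world is the set of atoms true there.

\begin{lemma}[Certificate Lemma]\label{certi}
Let $\Gamma$ be in case 1. There is an NP property of $\phi$ and a list $\tau_1,\dots,\tau_p$ of sets of atoms, which we call being certified, such that:
\begin{enumerate}
\item for a certified list, some finite team splits into nonempty blocks $B_1,\dots,B_p$ with all worlds of $B_i$ having type $\tau_i$;
\item every finite nonempty list of worlds of a team can be extended, by a number of its worlds polynomial in $n$, so that the list of their types is certified.
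\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\Gamma$ is linear. A certificate gives, for each $i$ and each atom $\alpha\notin\tau_i$, a pattern that satisfies $\tau_i$ but not $\alpha$. Item 2 is immediate. For item 1, the patterns satisfying $\tau_i$ form a subspace $L_i\subseteq\mathbb F_2^V$ containing $\mathbf 1$. Let $B_i$ have a world for each $g\in L_i$, at which $x$ has value $(i,g(x))$. From this world, the patterns within $B_i$ are $\mathbf 1\oplus g\oplus g'$, and they range over $L_i$. The pattern towards any other block is $\mathbf 0\in L_i$. So its type is $\tau_i$.

Now suppose that $\Gamma$ is functional or has Boolean sections. A certificate gives, for each $i$, a map $\sigma_i:V\to\{1,\dots,\nu,*\}$ and a set $H_i$ of at most $n+1$ patterns whose least member is $\kappa_i=\{x\mid\sigma_i(x)\neq*\}$. We require that $\tau_i$ be exactly the set of atoms satisfied by all members of $H_i$ and all $\pi(\sigma_i,\sigma_j)$.

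For item 1, let $B_i$ have a world for each $g\in\{0,1\}^{H_i}$. The value of $x$ there is $\sigma_i(x)$ if $x\in\kappa_i$. Otherwise it is the pair of $i$ and the restriction of $g$ to $\{a\in H_i\mid x\notin a\}$. The pattern between different blocks $B_i,B_j$ is $\pi(\sigma_i,\sigma_j)$. The pattern between $g,g'\in B_i$ is $\bigcap\{a\mid g(a)\neq g'(a)\}$, or $V$ if $g=g'$. It satisfies $\tau_i$, because the sections at $\kappa_i$ are closed under $\land$. Every member of $H_i$, including $\kappa_i=\pi(\sigma_i,\sigma_i)$, occurs as a pattern from every $g$. So the type is $\tau_i$.

For item 2, first choose $C$. In the functional case take the entries shared by the whole team, so that $\kappa(s)=\bigcap_t\pi(s,t)$. Otherwise use Lemma \ref{kerne}. Then an atom $\alpha$ is true at $s$ iff, for all $t\approx s$, it is satisfied by the three patterns
\begin{equation}\label{three}
\kappa(s),\qquad\pi(s,t)\cap\kappa(s),\qquad\pi(s,t)\cup\kappa(s).
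\end{equation}
This is clear in the functional case. In the other case, the forward direction is Lemma \ref{kerne} for the pairs $s,t$ and $s,s$. For the backward direction, write $b=\pi(s,t)$ and $\kappa=\kappa(s)$. Then $b=((b\cap\kappa)\cup(V\setminus\kappa))\cap(b\cup\kappa)$ satisfies $\alpha$ by the section at $b\cap\kappa$.

Extend the list so that, for each atom, every restriction of a trace in the team to the variables of that atom is represented. This takes at most $n(\nu+1)^r$ worlds. For a listed world $s_i$ put $\sigma_i=\tr(s_i)$. For each atom false at $s_i$ choose a $t$ for which one of the patterns (\ref{three}) violates it. Let $H_i$ consist of $\kappa(s_i)$ and the patterns $\pi(s_i,t)\cup\kappa(s_i)$ for these $t$. On the variables of the atom, $\pi(s_i,t)\cap\kappa(s_i)$ coincides with some $\pi(\sigma_i,\sigma_j)$. So this is a certificate.
\end{proof}

\begin{lemma}[Space Lemma]\label{space}
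Let $\Gamma$ be in case 1. Satisfiability for $\EL(\Gamma)$ is in PSPACE, and in NP for formulae without $\K$.
\end{lemma}

\begin{proof}
We insert certificates into the usual recursion on modal depth, cf.\ \cite{HM}. Atoms are counted as having depth $1$. A $d$-label is a set of subformulae of depth at most $d$ that respects $\top$, $\neg$ and $\land$. For $O\in\{\K,\A\}$ and a $d$-label $h$, the procedure $\mathrm{Check}(O,h,d)$ accepts if $d=0$. Otherwise it does the following.
\begin{itemize}
\item Guess a list of $d$-labels $h=h_1,\dots,h_p$, of length at most $n+1$ plus the bound in Lemma \ref{certi}. Verify, for each subformula $O\psi$ of depth at most $d$ and each $i$, that $O\psi\in h_i$ iff $\psi$ is in all $h_j$.
\item If $O=\A$, guess and verify a certificate for the sets of atoms in these labels.
\item For every $i$, call $\mathrm{Check}$ on the other modality, the restriction of $h_i$ to depth $d-1$, and $d-1$.
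\end{itemize}
With $d$ the depth of $\phi$, guess a $d$-label containing $\phi$ and run both checks on it. This takes alternating polynomial time, hence polynomial space. If $\phi$ has a model, the labels of actual worlds give an accepting run: list the current world and a witness for each false $O\psi$, and use Lemma \ref{certi} when $O=\A$.

Conversely, an accepting run builds a model from a root of rank $d$. A call with parameter $d'\geqslant1$ is executed at a world of rank $d'$ and creates its $O$-class. For $\K$, the class has one world for each label. For $\A$, it is the team of Lemma \ref{certi}, with label $h_i$ on $B_i$. The calling world is identified with one world of index $1$. The other worlds are new and have rank $d'-1$, and the corresponding subcalls are executed at each of them. Classes that are never created are singletons. Propositions are read from the labels.

If a world has rank $m\geqslant1$, both its classes were created by calls with parameter $m$ or $m+1$, and their members have rank at least $m-1$. By induction on formulae, labels therefore agree with truth for formulae of depth at most the rank. So $\phi$ holds at the root. Without $\K$, the first two steps of one call for $\A$ already give a model.
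\end{proof}

\section{Hardness}\label{hardn}

The formulae of this section do not use $\K$, so their models may be taken to be single teams.

If every member of $\Gamma$ contains $\mathbf 0$, put $\Lambda=\Gamma$. Otherwise choose $R\in\Gamma$ with $\mathbf 0\notin R$, reserve a variable $c$, and add the conjunct $\A R(c,\dots,c)$ to every formula that a reduction outputs. It says that $c$ is constant. We then say that \textit{$c$ is available}, and let $\Lambda$ be the set of all sections of members of $\Gamma$. An atom for a section is obtained by putting $c$ in the deleted coordinates. So in both cases we may use $\Lambda$-atoms.

The \textit{clone} of $\Lambda$ is the set of Boolean functions under which all its members are closed. It contains both constant functions. By Post's classification \cite{Post}, there are exactly seven clones with this property. One consists of all functions. The table lists the other six and their binary members, where $f$ is written as the word $f(0,0)f(1,0)f(0,1)f(1,1)$.
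\[
\begin{array}{|c|c|l|}
\hline
\text{clone}&\text{generated by constants and}&\text{words besides }0000,1111,0101,0011\\
\hline
\mathsf I&\text{nothing else}&\text{none}\\
\mathsf N&\neg&1010,\ 1100\\
\mathsf V&\lor&0111\\
\mathsf L&\oplus&1010,\ 1100,\ 0110,\ 1001\\
\mathsf E&\land&0001\\
\mathsf M&\land,\lor&0001,\ 0111\\
\hline
\end{array}
\]

\begin{lemma}[Case Lemma]\label{cases}
In case 2 of Theorem \ref{main}, the clone is $\mathsf M$ and $c$ is available. In case 3, one of the following holds:
\begin{description}
\item[(a)] the clone is $\mathsf I$, $\mathsf N$ or $\mathsf V$;
\item[(b)] the clone is $\mathsf L$ and $c$ is available;
\item[(c)] the clone is $\mathsf E$ and $c$ is available.
\end{description}
\end{lemma}

\begin{proof}
Let $\Gamma$ be outside case 1. If $c$ is not available, then $\Lambda=\Gamma$ and the clone contains neither $\land$ nor $\oplus$, so (a) holds. Each member of $\Gamma$ is then its own section, so we are in case 3. If $c$ is available, then the clone is one of the six, since $\Gamma$ does not have Boolean sections. It is $\mathsf M$ exactly when $\Gamma$ has lattice sections.
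\end{proof}

From now on the clone is one of the six. Let $\Sq(w,x,y,z)$ be the conjunction of all $\Lambda$-atoms in $w,x,y,z$ that are satisfied by both patterns $0101$ and $0011$. This is the indicator construction of constraint satisfaction \cite{JCG}.

\begin{lemma}[Square Lemma]
$\Sq(w,x,y,z)$ is true at $s$ iff, for all $t\approx s$, the word of $\pi(s,t)$ on $w,x,y,z$ belongs to the clone.
\end{lemma}

\begin{proof}
The conjuncts for $R\in\Lambda$ correspond to the pairs $a,b\in R$. The $i$th argument is $w$, $x$, $y$ or $z$ according as $(a_i,b_i)$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$. A word $f$ satisfies this conjunct iff $f(a,b)\in R$.
\end{proof}

Put $\Imp(x,y)=\Sq(x,x,x,y)$ and $\Eq(x,y)=\Imp(x,y)\land\Imp(y,x)$. None of the six clones contains $1110$, so $\Eq(x,y)$ is true at $s$ iff $[s]_x=[s]_y$. For $\mathsf E$ and $\mathsf M$, which contain $0001$, $\Imp(x,y)$ is true at $s$ iff $[s]_x\subseteq[s]_y$.

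Atoms do not mention propositions, so we have to tie the two together. To \textit{double} a team is to replace each world by two identical copies. This changes no truth value. A formula with fresh symbols \textit{defines} a property of teams if it implies the property, and every team with the property satisfies it after finitely many doublings and a choice of the fresh symbols. The two properties below survive doubling, so any finite number of such definitions can be used together. Each use has its own fresh symbols.

\begin{lemma}[Definition Lemma]\label{defin}
Let $\theta$ be a propositional formula.
\begin{enumerate}
\item Some formula $\Det(x,\theta)$ defines the property that the truth value of $\theta$ is constant on each $x$-class.
\item Suppose that the clone is $\mathsf E$ or $\mathsf M$, $c$ is available, and $\Gamma$ is not functional. Some formula $\Cls(x,\theta)$ defines the property that, in addition, all $\theta$-worlds agree on $x$.
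\end{enumerate}
Both formulae have size linear in that of $\theta$.
\end{lemma}

\begin{proof}
Let $\Det(x,\theta)$ be $\A(\theta\leftrightarrow\Eq(x,x'))$, with $x'$ fresh. If $[s]_x=[s]_{x'}$ and $t\in[s]_x$, then $[t]_x=[t]_{x'}$, so the formula implies the property. Conversely, double the team. Give $x'$ the value $(U(s,x),0)$ at $\theta$-worlds, and the value $(U(s,x),i)$ at the $i$th copy of any other world.

For item 2, choose $R\in\Gamma$ and $a,b\in R$ with $a\land b\notin R$. Form an atom $R'(x,y,w)$ by putting $c$, $x$, $y$ or $w$ in the $i$th place according as $(a_i,b_i)$ is $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$. The words $111$, $100$ and $010$ satisfy it, and $000$ does not. So if
\[
\Cov=R'(x,y,w)\land\Imp(w,x)\land\Imp(w,y)
\]
holds at $s$, every world agrees with $s$ on $x$ or on $y$. With fresh variables $y,w$ and a fresh proposition $o$, let $\Cls(x,\theta)$ be
\begin{align*}
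&\Det(x,\theta)\land\Det(y,\theta\land\neg o)\land\A(\theta\land o\to\Cov)\\
&\qquad\land\big(\Diamond\theta\to\Diamond(\theta\land o)\land\Diamond(\theta\land\neg o)\big).
\end{align*}
A $(\theta\land o)$-world and a $(\theta\land\neg o)$-world differ on $y$, so they agree on $x$. If there are $\theta$-worlds, both kinds exist, and hence all $\theta$-worlds agree on $x$.

Conversely, double the team and make $o$ true in the second copy. Let the value of $y$ be the truth value of $\theta\land\neg o$, and let the value of $w$ be the pair of values of $x$ and $y$. From a $(\theta\land o)$-world only the words $111$, $100$ and $010$ occur, so $\Cov$ holds there. Item 1 takes care of the two $\Det$ conjuncts.
\end{proof}

\begin{lemma}[Simulation Lemma]\label{simul}
In case 2, satisfiability of $\K$-free formulae of $\EL(\Gamma)$ is EXPTIME-hard.
\end{lemma}

\begin{proof}
Both items of Lemma \ref{defin} apply. Given the conjunct $\Cls(z_\theta,\theta)$ with $z_\theta$ fresh, the formula $\All(x,\theta)=\theta\land\Imp(x,z_\theta)$ is true at $s$ iff $\theta$ holds throughout $[s]_x$.

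Satisfiability for basic modal logic with the universal modality is EXPTIME-complete \cite{Hema}. Let $\psi$ be a formula of that logic, and take a proposition $p_\xi$ for each subformula $\xi$. Assert $\Diamond p_\psi$. Under $\A$, assert the evident defining equivalences for the Boolean connectives and for the universal modality, which is read as $\A$. With one more proposition $e$ and two variables $x,y$, assert for each subformula $\Box\xi$
\[
\A\Big(p_{\Box\xi}\leftrightarrow\big((e\land\All(x,e\lor p_\xi))\lor(\neg e\land\All(y,\neg e\lor p_\xi))\big)\Big),
\]
together with the required $\Cls$ conjuncts. The result has polynomial size.

In a team satisfying it, let the successors of an $e$-world be the $\neg e$-worlds of its $x$-class. Let the successors of a $\neg e$-world be the $e$-worlds of its $y$-class. In this Kripke model each $\xi$ is equivalent to $p_\xi$, so $\psi$ is satisfiable.

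Conversely, if $\psi$ is satisfiable, unravelling a countable model from every point gives a model that is a forest. Make $e$ true at even depths. Let each node of even depth form an $x$-class with its children, and each node of odd depth form a $y$-class with its children. Each root is alone in its $y$-class. Let the value of $z_\theta$ be the truth value of $\theta$, and apply Lemma \ref{defin}.
\end{proof}

\begin{lemma}[Tiling Lemma]\label{tilin}
In case 3, satisfiability of $\K$-free formulae of $\EL(\Gamma)$ is $\Pi^0_1$-hard, and their finite satisfiability is undecidable. The same holds for $\EL^+(\Gamma)$ if $\Gamma$ is linear and not functional.
\end{lemma}

\begin{proof}
A tile is a unit square with a mark on each side, and touching sides in a tiling must have equal marks. Whether a finite tile set tiles $\mathbb Z^2$, or equivalently $\mathbb N^2$, is $\Pi^0_1$-complete \cite{Berger}. Moreover, the tile sets with no tiling and those with a doubly periodic tiling are recursively inseparable \cite{GK}. It therefore suffices to compute from a tile set a formula that is satisfiable iff there is a tiling, and has a finite model if there is a doubly periodic one.

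\smallskip\noindent\textit{The common conjuncts.}
Triangulate $\mathbb Z^2$ by the triangles $\{p,p+(1,0),p+(1,1)\}$ and $\{p,p+(0,1),p+(1,1)\}$. A face is a vertex, an edge or a triangle. The \textit{colour} of a point is its residue in $(\mathbb Z/3)^2$. For each set $X$ of colours of a face, take a variable $v_X$, written $v_i$, $v_{ij}$ or $v_{ijk}$. A \textit{triple} is any ordering $(i,j,k)$ of the colours of a triangle. Take a proposition $P_i$ for each colour and one for each tile. We assert:
\begin{itemize}
\item that every world has exactly one colour and exactly one tile;
\item $\Det(v_X,\bigvee_{i\in X}P_i)$ for each $X$;
\item $\Det(v_{ij},\theta)$ for each $i$, for $j=i+(1,0)$, and for each mark $m$, where $\theta$ says ``the colour is $i$ and the east mark is $m$, or the colour is $j$ and the west mark is $m$'';
\item the same for $j=i+(0,1)$, with north and south.
\end{itemize}

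A tiling of $\mathbb Z^2$ gives a \textit{standard team}, whose worlds are the points. A point and its six adjacent points have distinct colours. So a point whose colour is in $X$ lies in exactly one face with colour set $X$. Let that face be its value of $v_X$, and give all other points private values. If $c$ is available, make it constant. By Lemma \ref{defin}, this team satisfies the conjuncts above after doubling. If the tiling is doubly periodic, the same construction on a torus whose side is a large multiple of $3$ and of the periods gives a finite team. We shall check each further conjunct on the standard team, and the checks apply to the torus as well.

In any team satisfying the conjuncts, call two worlds \textit{neighbours} if their colours $i,j$ are those of an edge and they agree on $v_{ij}$. Horizontal and vertical neighbours have matching tiles. We shall add conjuncts that enforce:
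\begin{description}
\item[(T)] If $(i,j,k)$ is a triple and a world of colour $i$ has neighbours $t,u$ of colours $j,k$, then $t$ and $u$ are neighbours.
\item[(N)] Some world has a neighbour, and every world with a neighbour has neighbours of all six adjacent colours.
\end{description}
These conditions give a tiling. Using (N), choose worlds $g(m,0)$ and $g(0,m)$ along two chains of eastern and northern neighbours from a common $g(0,0)$. Let $g(m+1,l+1)$ be any neighbour of $g(m,l)$ in direction $(1,1)$. By induction on $m+l$, the world $g(m,l)$ is a neighbour of $g(m+1,l)$ and of $g(m,l+1)$. Indeed, for $l\geqslant1$, both $g(m,l)$ and $g(m+1,l)$ are neighbours of $g(m,l-1)$, so (T) applies. The vertical case is symmetric. Hence the tiles of these worlds tile $\mathbb N^2$.

\smallskip\noindent\textit{Condition (T) in cases (a) and (b).}
For each triple, assert
\begin{equation}\label{grid}
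\A\big(P_i\to\Sq(v_i,v_{ij},v_{ik},v_{ijk})\land\neg\Eq(v_{ik},v_{ijk})\big).
\end{equation}
Words now refer to these four variables. In the standard team, the words from a point of colour $i$ are exactly $1111$, $0101$, $0011$ and $0000$, so (\ref{grid}) holds.

In any team satisfying the conjuncts, let $s$ have colour $i$ and $t$ another colour. The $\Det$ conjuncts for colours show that they differ on $v_i$. They can agree on $v_{ij}$ only if $t$ has colour $j$, and on $v_{ik}$ only if $t$ has colour $k$. The table for $\mathsf I,\mathsf N,\mathsf V,\mathsf L$ then shows:
\begin{equation}\label{words}
\text{if $s$ has colour $i$ and $t$ does not, their word is $0000$, $0101$ or $0011$.}
\end{equation}
So the three worlds in (T) agree on $v_{ijk}$. Apply (\ref{words}) to $t$, $u$ and the triple $(j,i,k)$. It shows that $t$ and $u$ agree on $v_{ij}$ or on $v_{jk}$. The colour of $u$ excludes the former. This proves (T).

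\smallskip\noindent\textit{Condition (N) in case (a).}
Let $s$ have colour $i$, and let $(i,j,k)$ be a triple. By $\neg\Eq(v_{ik},v_{ijk})$, some $t$ has word $0101$ or $1010$ from $s$. The triple $(i,k,j)$ supplies $\neg\Eq(v_{ij},v_{ijk})$, so some $u$ has word $0011$ or $1100$ from $s$. The worlds $t$ and $u$ agree where both agree with $s$, and differ where exactly one does. Their word therefore has one of the forms
\[
{?}001,\qquad01{?}0,\qquad0{?}10,\qquad100{?}.
\]
No such word belongs to $\mathsf I$, $\mathsf N$ or $\mathsf V$. By (\ref{grid}), $t$ does not have colour $i$. By (\ref{words}), its word from $s$ is $0101$, so it is a neighbour of colour $j$. Thus every world has neighbours of all six colours.

\smallskip\noindent\textit{Condition (N) in case (b).}
Let $s,u$ be neighbours of colours $i,k$, and let $(i,j,k)$ be a triple. They agree on $v_{ik}$ and, by (\ref{words}), on $v_{ijk}$. By (\ref{grid}), some $t$ agrees with both on exactly one of these two variables. The colour of $t$ differs from $i$ or from $k$, and by symmetry we may assume it differs from $i$. By (\ref{words}), $t$ is a neighbour of $s$ of colour $j$. By (T), it is also a neighbour of $u$. Going round the six triangles at a vertex, we get the second half of (N).

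For the first half we use $c$. Fix one triple $(i,j,k)$ and a new variable $d$, and assert
\begin{equation}\label{seed}
\Diamond\big(P_i\land\Sq(v_i,v_{ij},d,c)\land\neg\Eq(d,c)\big)\land\Diamond\big(P_k\land\Sq(v_k,v_{jk},d,c)\big).
\end{equation}
In the standard team, choose one triangle with these colours. Let $d$ be $1$ at its vertex of colour $j$ and $0$ everywhere else. From its other two vertices, the words on the displayed quadruples are $1111$, $0101$ and $0011$, so these vertices witness (\ref{seed}).

In any team satisfying the conjuncts, let $s,u$ be the two witnesses. The words in $\mathsf L$ are those with an even number of $1$s. The worlds $s,u$ differ on $v_i$ and $v_{ij}$ and agree on $c$, so they agree on $d$. By $\neg\Eq(d,c)$, some $t$ differs from both on $d$. If $t$ does not have colour $i$, it differs from $s$ on $v_i$, and parity makes it agree with $s$ on $v_{ij}$. It is then a neighbour of $s$. If $t$ does not have colour $k$, it is a neighbour of $u$ in the same way. This proves (N).

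If $\Gamma$ is linear and not functional, then $\Lambda=\Gamma$ and the clone is $\mathsf L$, but $c$ is not available. In $\EL^+(\Gamma)$ we replace (\ref{seed}) by $\Diamond(P_i\land\neg[\{v_{ij}\}]\neg P_j)$, which says directly that some world has a neighbour. The rest of case (b) is unchanged.

\smallskip\noindent\textit{Case (c).}
Here $\Gamma$ is not functional, so $\Cls$ can be used. Assert $\Cls(z_i,P_i)$ for each colour, and for each triple assert
\begin{align*}
\A\big(P_i\to{}&\Imp(v_i,v_{ij})\land\Imp(v_{ij},v_{ijk})\\
&\land\neg\Imp(v_{ij},z_i)\land\Sq(v_i,v_{ijk},z_i,c)\big).
\end{align*}
For the clone $\mathsf E$, the last conjunct says that $[s]_{v_i}=[s]_{v_{ijk}}\cap[s]_{z_i}$. All this holds in the standard team when the value of $z_i$ is the truth value of $P_i$.

In any team satisfying the conjuncts, let $s$ have colour $i$. Some world agrees with $s$ on $v_{ij}$ but not on $z_i$. Its colour is in $\{i,j\}$ and is not $i$, which gives (N). For (T), let $t,u$ be neighbours of $s$ of colours $j,k$, and let $u'$ be a neighbour of $t$ of colour $k$. All four worlds agree on $v_{ijk}$. The worlds $u,u'$ also agree on $z_k$, hence on $v_k$, hence on $v_{jk}$. So $u$ is a neighbour of $t$.
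\end{proof}

\section{Maximality}\label{maxse}

The logic LFD \cite{BvB} is interpreted in a first-order structure with a nonempty set of assignments, which play the role of the worlds of one team. It has predicate atoms, Boolean connectives, the modalities $[X]$, and the atoms $\op{x_1\land\dots\land x_m\to y}$ for $m\geqslant0$.

\begin{theorem}[Maximality Theorem]\label{maxim}
Let $R$ be an operator. If $R$ is closed under $\land$, then every $R$-atom is equivalent to a conjunction of functional dependence atoms of LFD. Otherwise, satisfiability for LFD extended by $R$-atoms is undecidable, already over a fixed set of $100$ variables.
\end{theorem}

\begin{proof}
Suppose that $R$ is closed under $\land$. For each set $X$ of coordinates, there is a least tuple $a_X\in R$ that is $1$ on $X$. Then $R$ is defined by the implications $\bigwedge X\to y$ with $a_X(y)=1$.

Otherwise put $\Gamma=\{R,\op{x\land y\to z}\}$, which is not functional. Its second member contains $\mathbf 0$, $100$ and $010$, but not $110$. So $\Gamma$ is not linear and does not have lattice sections, and Lemma \ref{tilin} applies. In the formula built there, replace each $\Det(x,\theta)$ by $\A(\theta\leftrightarrow Q(x))$ with a fresh unary predicate $Q$. This defines the same property. Then replace each proposition by a unary predicate applied to one new variable, which in the intended model takes distinct values at distinct worlds. The result is a formula of LFD with $R$-atoms. It uses this variable, $c$, $d$, at most $54$ variables $v_X$, and three variables for each of at most nine $\Cls$ formulae. That is at most $84$ variables.
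\end{proof}

In \cite{Wang}, the arguments of a dependency operator are finite sets of variables. We can allow this too. In an atom $R(X_1,\dots,X_k)$, let the $i$th digit be $1$ iff $X_i\subseteq\pi(s,t)$, where $X_i$ may be empty.

\begin{corollary}[Set Arguments]
With finite sets as arguments, satisfiability for $\EL(\Gamma)$ is PSPACE-complete if $\Gamma$ is functional or all its members are upward closed. Otherwise it is undecidable.
\end{corollary}

\begin{proof}
Let $\Gamma$ be functional. For each argument $\{x_1,\dots,x_m\}$ take new variables $u_0,\dots,u_m$, and replace the argument by $u_m$. Require that $u_0$ be constant and that $[s]_{u_l}=[s]_{u_{l-1}}\cap[s]_{x_l}$. These requirements can be written with $\op{x}$ and $\op{x\land y\to z}$, and are met by taking tuples as values. Assert them under $(\K\A)^d$, where $d$ is the modal depth, so that they hold wherever an atom is evaluated. This is a polynomial reduction to case 1.

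An upward closed operator is a conjunction of clauses of at most $r$ positive literals. By distributivity, each of its atoms is equivalent to a conjunction of polynomially many atoms $\op{x_1\lor\dots\lor x_r}$. This operator has Boolean sections, so we are again in case 1. In both situations hardness comes from $\K$ and $\A$.

In the remaining situation, some $R\in\Gamma$ has $z\in R$ and $a\geqslant z$ with $a\notin R$. Put $\emptyset$ in the places where $z$ is $1$, put $X$ in the other places where $a$ is $1$, and put $Y$ elsewhere. The conjunction of this atom and the one with $X,Y$ exchanged says that $[s]_X=[s]_Y$. With $X=\{x,y\}$ and $Y=\{x,y,w\}$, it expresses $\op{x\land y\to w}$. Since $\Gamma$ is not functional, adding this operator puts us in case 3.
\end{proof}

\section{Conclusions and Future Work}\label{concl}

We have determined the complexity of satisfiability for every finite family of local dependency operators that compare named variables at two worlds. Besides functional dependency, decidability comes from linearity and from lattice sections. The linear families that are not functional lose decidability when dependence modalities are added. Every non-functional family is undecidable once $\op{x\land y\to z}$ is added.

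Several questions remain. We have not given proof systems for the decidable families. We have not determined the exact complexity of the decidable logics $\EL^+(\Gamma)$, or the least number of variables in Theorem \ref{maxim}. It would also be interesting to classify operators whose evidence consists of several worlds, as in a repeated experiment.

\end{document}
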